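# Fault-Tolerant Unbalanced Graph Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Minimum size bounded capacity cut (MinSBCC) problem asks for an edge set of capacity at most $B$ that confines a source to as few nodes as possible. We ask what happens if the cut is unreliable: after it has been chosen, an adversary may restore any $f$ of its edges.

For undirected graphs and any integer $\Delta\ge2$, we give a randomized algorithm, running in expected polynomial time for all $f$, that exceeds the budget by a factor $O(\Delta\log(2\,\mathrm{OPT}))$ and the optimal worst-case size OPT by a factor $O(1+\log_\Delta(f+1))$. This dependence on $f$ is necessary. Assuming the Unique Games Conjecture, for all fixed integers $\alpha\ge1$ and $f\ge8\alpha$, it is NP-hard to achieve budget factor $\alpha$ and size factor $\ln f/(10\ln 8\alpha)$. The size factors match up to constants when $\mathrm{OPT}\le f^2$ and $\alpha$ is at least a constant times $\log^2f$. The loss is caused by the last few failures: against $(1-\epsilon)f$ failures, the same cut has size $O(1+\log(1/\epsilon))\cdot\mathrm{OPT}$.

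## 1 Introduction

Hayrapetyan, Kempe, Pál and Svitkina [1] introduced MinSBCC as a model of containment. Something harmful starts at a node $s$, and a limited budget is spent on blocking edges so that it reaches few nodes. For every $0<\lambda<1$, they find a cut that exceeds the budget by a factor of at most $1/\lambda$, and the optimal size by a factor of at most $1/(1-\lambda)$.

The model takes for granted that every blocked edge stays blocked. A cut that is optimal under this assumption can be very fragile, since one breach may expose the whole graph. Yet firebreaks are jumped, quarantines are broken, and firewalls are bypassed. In network security, the number of barriers that an attacker must defeat is itself used as a measure of safety [2].

A designer who expects breaches has two remedies. One is *depth*, placing several barriers between the source and anything valuable. The other is *compartments*, dividing the graph so that each breach exposes little. The two interact, because an adversary who spends failures on travelling has fewer left for opening compartments. We ask how well they can be optimized together, and in particular whether the constant-factor guarantee of [1] survives. It does not, and we determine what replaces it.

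**Our Results.** We are given an undirected graph $G=(V,E)$ on $n$ nodes, capacities $c_e\ge0$, a source $s$, a budget $B$, and an integer $0\le f<n$. For $F\subseteq E$, let
$$\sigma_t(F)=\max_{R\subseteq F,\ |R|\le t}\ \big|\{v: v\text{ is connected to }s\text{ in }G-(F\setminus R)\}\big| .$$
The *fault-tolerant* MinSBCC problem is to minimize $\sigma_f(F)$ subject to $c(F)\le B$. We write OPT for its value. An $(\alpha,\beta)$-approximation is a set $F$ with $c(F)\le\alpha B$ and $\sigma_f(F)\le\beta\cdot\mathrm{OPT}$. For $f=0$, this is MinSBCC without a sink; sinks and node weights are added in Section 4.

In Section 2, we give an $\big(O(\Delta\log(2\,\mathrm{OPT})),\,16(1+\log_\Delta(f+1))\big)$-approximation for every integer $\Delta\ge2$. In particular, both factors can be made $O(\log n)$, however large $f$ is. For any fixed $\epsilon>0$, the size factor is constant if we either allow an extra factor $f^\epsilon$ in the budget, or only defend against $(1-\epsilon)f$ failures.

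In Section 3, we show that the exchange rate between the two factors cannot be improved. Assuming the Unique Games Conjecture (UGC) [3], budget factor $\alpha$ forces size factor $\Omega(\log f/\log 8\alpha)$ for all fixed $\alpha\ge 1$ and $f\ge8\alpha$. We also show that when $f$ is part of the input, the size factor cannot approach 1 even with budget factor $n^{1-\epsilon}$, unless NP = RP.

Section 4 treats weights, minor-free graphs, several values of $f$ at once, and edges that can carry more than one barrier.

**Related Work.** We know of no earlier study of this problem, but each of the two remedies has been studied alone. Depth is the subject of *hurdle* problems, in which every path between given terminals must contain a prescribed number of chosen edges. For one pair of terminals, this is solvable in polynomial time [4, 5].

Compartments are the subject of graph partitioning into pieces of size at most $k$. Here, spreading metrics give an $O(\log n)$ bicriteria approximation [6], and Lee [7] obtains a factor $O(\log k)$. Partitioning is a special case of our problem with $f=1$: join a new source to all nodes by edges of capacity 0. Our budget factor in this case is of the same order as Lee's.

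Other variants of containment let the cut be built over time [8], or make transmission random [9]. In both, a blocked edge never fails.

Our algorithm uses several known tools: threshold rounding as in [1], spreading constraints as in [6], the random partitions of Călinescu, Karloff and Rabani [10], an orienteering algorithm [11], and the round-or-cut method [12]. The new ingredient is a family of constraints that lets the adversary hold failures in reserve. Our main lower bound starts from Svensson's hardness of deleting vertices from a DAG [13].

## 2 Bicriteria Approximation Algorithms

We call the components of $G-F$ the *compartments* of $F$. Let $Q_F$ be the graph on the compartments in which two are adjacent if an edge of $F$ joins them. It is rooted at the compartment of $s$. The *size* of a subgraph or walk of $Q_F$ is the number of nodes of $G$ in its compartments, each counted once. Then $\sigma_t(F)$ is the largest size of a subtree that contains the root and has at most $t$ edges.

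Fix a guess $k$ for OPT. Our linear program has a variable $x_e$ indicating that $e$ is cut. For $0\le i\le f$, it has a variable $r_{v,i}$ indicating that $i$ failures suffice to reach $v$. All variables lie in $[0,1]$, and

$$\begin{array}{ll}
\sum_e c_ex_e\le B,\qquad r_{s,0}=1, &\\
r_{v,i}\le r_{v,i+1} & \text{for all } v\in V,\ i<f,\\
r_{u,i}\le r_{v,i+1} & \text{for all adjacent } u,v \text{ and } i<f,\\
\sum_{i=0}^f|r_{u,i}-r_{v,i}|\le x_e & \text{for all } e=uv\in E.
\end{array}\tag{1}$$

These constraints describe depth and are easy to separate. To bound the size, we add one constraint for each *plan* of the adversary. A plan consists of:

- a connected subgraph $\tau$ of $G$, a node $u$ of $\tau$, and a set $R$ of edges of $\tau$;
- integers $i,j\ge0$ with $i+|R|+j\le f$;
- a node set $W$, and for each $v\in W$ a path $P_v$ from $\tau$ to $v$.

The adversary intends to spend $i$ failures on reaching $u$ and $|R|$ on the edges of $R$, keeping $j$ in reserve for the rest of $\tau$. Writing $x(\cdot)$ for the sum of $x_e$ over an edge set, the constraint is
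$$\sum_{v\in W}\Big(r_{u,i}-\frac{x(\tau\setminus R)}{j+1}-x(P_v)\Big)\le k. \tag{2}$$

**Lemma 1.** *If $k\ge\mathrm{OPT}$, then (1) and (2) are feasible.*

*Proof.* Let $x$ be the indicator vector of an optimal set $F^*$. Let the depth of $v$ be the least number of edges of $F^*$ on an $s$–$v$ path, and set $r_{v,i}=1$ exactly if the depth is at most $i$. The depths at the ends of an edge $e$ differ by at most $x_e$, which gives (1).

Consider a plan. If $r_{u,i}=0$ or $x(\tau\setminus R)\ge j+1$, no term of (2) is positive. Otherwise, at most $i+|R|+j\le f$ failures connect all of $\tau$ to $s$. They also connect every $v\in W$ with $x(P_v)=0$, so there are at most $k$ such nodes. Their terms are at most 1, and the other terms are at most 0. ■

### 2.1 A Randomized Rounding Procedure

Let $(x,r)$ satisfy (1), and let $d$ be the shortest-path distance in $G$ under the lengths $x$. We first test the following condition:
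$$|\{v:d(u,v)\le1/4\}|\le2k\qquad\text{whenever } r_{u,f}\ge3/4. \tag{3}$$
If it fails at $u$, consider the plan with $\tau=\{u\}$, $i=f$, $j=0$, and shortest paths to the nodes of this ball. It has more than $2k$ terms, each at least $1/2$, so it violates (2). We may therefore assume (3).

**Algorithm 1** Rounding with parameter $0<\delta\le1/4$

1. Choose $\theta\in[3/4,1]$ uniformly at random. Let $h(v)$ be the least $i$ with $r_{v,i}\ge\theta$, or $f+1$ if there is none. Let $Z=\{v:h(v)\le f\}$.
2. Choose $\rho\in[\delta/4,\delta/2]$ uniformly, and a uniformly random order of $Z$. Assign each $v\in Z$ to the first $z\in Z$ with $d(z,v)\le\rho$.
3. Output the set $F$ of edges $uv$ such that $h(u)\ne h(v)$, or $u$ and $v$ lie in $Z$ and are assigned to different nodes.

Let $H_m=1+\frac12+\dots+\frac1m$.

**Lemma 2.** *The expected capacity of $F$ is at most $(4+4H_{2k}/\delta)B$. Moreover, let $C_0,\dots,C_p$ be a walk from the root of $Q_F$ with $p\le f$. Then $r_{u,i}\ge3/4$ and $d(u,v)\le\delta$ for all $i\le p$ and $u,v\in C_i$.*

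*Proof.* Consider an edge $e=uv$. If $h(u)\ne h(v)$, then $\theta$ lies between $r_{u,i}$ and $r_{v,i}$ for some $i$. By (1), this has probability at most $4x_e$.

Now fix $\theta$, and suppose that $u,v\in Z$. We claim that $u$ and $v$ are assigned differently with probability at most $4H_{2k}x_e/\delta$. This is trivial if $x_e>\delta/4$. Otherwise, every node to which $u$ or $v$ can be assigned is within distance $\delta$ of $u$. By (3), there are at most $2k$ such nodes.

Following [10], sort these nodes by their distance from $\{u,v\}$. If $u$ and $v$ are assigned differently, the first node $z$ in the random order that is within $\rho$ of either is within $\rho$ of only one. For a given $z$, this requires $\rho$ to lie between $d(z,u)$ and $d(z,v)$, which has probability at most $4x_e/\delta$. If $z$ is $\ell$-th in the sorted list, it must also precede the $\ell-1$ earlier nodes in the random order, an independent event of probability $1/\ell$. Summing over $\ell$ proves the claim. Summing over the edges bounds the capacity.

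The function $h$ is constant on each compartment. By (1), we have $h(s)=0$, and $h$ changes by at most 1 along an edge. Hence $h\le i$ on $C_i$, which gives $r_{u,i}\ge\theta\ge3/4$ and $C_i\subseteq Z$. All nodes of $C_i$ are assigned to the same node, so their distances are at most $2\rho\le\delta$. ■

### 2.2 Finding a Violated Constraint

We next show that a good strategy for the adversary against $F$ yields a violated constraint. The difficulty is that crossing a compartment of $F$ is free for the adversary, but may cost up to $\delta$ in the linear program. We pay for these crossings out of the reserve. A walk that is about to run out of failures has little reserve, so we split it into blocks of geometrically decreasing length.

For an integer $\Delta\ge2$ and $0\le t\le f$, define
$$L(t)=1+\Big\lfloor\log_\Delta\frac{f+1}{f+1-t}\Big\rfloor .$$

**Lemma 3.** *Let $F$ be produced with $\delta=1/(8\Delta)$. Given a walk from the root of $Q_F$ with at most $t\le f$ edges and size greater than $2kL(t)$, one can find a violated constraint (2) in polynomial time.*

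*Proof.* Let the walk be $C_0,\dots,C_p$. Group its indices $i$ into blocks according to the value of $L(i)$. There are at most $L(t)$ blocks, each an interval. So for some block $a,\dots,b$, the set $W=C_a\cup\dots\cup C_b$ has more than $2k$ nodes. Since $L(a)=L(b)$, we have $f+1-a<\Delta(f+1-b)$.

Let $R$ contain an edge joining $C_i$ to $C_{i+1}$ for each $a\le i<b$, and let $u$ be any node of $C_a$. Join $u$ to the start of the first of these edges, and the end of each edge to the start of the next, by shortest paths in $G$. Together with $u$ and $R$, these paths form a connected subgraph $\tau$ that meets each of $C_a,\dots,C_b$. For $v\in W$, let $P_v$ be a shortest path from $\tau$ to $v$.

Set $i=a$ and $j=f-b$. Then $i+|R|+j\le f$, so we have a plan. By Lemma 2, $r_{u,a}\ge3/4$ and $x(P_v)\le\delta$, and
$$x(\tau\setminus R)\le(b-a)\,\delta\le(f+1-a)\,\delta<\Delta(j+1)\,\delta .$$
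Every term of (2) is thus at least $\frac34-\frac18-\frac1{16}>\frac12$, and the sum exceeds $k$. ■

To find such a walk, we use the *rooted orienteering* problem. Given a graph with edge lengths and node prizes, it asks for a walk from a given root, of at most a given length, that collects the largest prize. Blum et al. [11] give a polynomial-time 4-approximation.

**Theorem 1.** *For every integer $\Delta\ge2$, one can find in expected polynomial time a set $F$ with*
$$c(F)\le68\,\Delta H_{2\,\mathrm{OPT}}\,B$$
*such that, for all $0\le t\le f$,*
$$\sigma_t(F)\le16\Big(1+\log_\Delta\frac{f+1}{f+1-t}\Big)\mathrm{OPT}.$$

*Proof.* For $k=1,2,\dots,n$ in turn, run the ellipsoid method [14] on (1) and (2), answering a query $(x,r)$ as follows.

If (1) or (3) fails, return a violated constraint. Otherwise, run Algorithm 1 with $\delta=1/(8\Delta)$ until $c(F)\le68\Delta H_{2k}B$. By Lemma 2, the expected capacity is at most half of this bound, so at most two runs are needed in expectation.

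Then, for each $t\le f$, run the orienteering algorithm on $Q_F$ with unit lengths, length limit $t$, and compartment sizes as prizes. If it finds a walk of size greater than $2kL(t)$, return the constraint from Lemma 3. If this happens for no $t$, output $F$ and stop.

All constraints have polynomial encoding length. So for each $k$, after polynomially many queries, we either stop or learn that the program is infeasible. By Lemma 1, we stop at some $k\le\mathrm{OPT}$.

At that point, every walk from the root with at most $t$ edges has size at most $8kL(t)$. A tree with at most $t$ edges that contains the root has a closed tour with at most $2t$ edges. The first half of the tour and the reverse of its second half are two such walks, and they cover the tree. Hence $\sigma_t(F)\le16kL(t)$. ■

Taking $t=f$ gives the size factor $16(1+\log_\Delta(f+1))$. For $t\le(1-\epsilon)f$, we have $(f+1)/(f+1-t)\le1/\epsilon$, so the size factor is at most $16(1+\log_\Delta(1/\epsilon))$.

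When $f$ is constant, the size factor can be brought arbitrarily close to 1, as in [1].

**Proposition 1.** *For every $0<\lambda<1$, an $\big(O((f+1)\log(2\,\mathrm{OPT})/\lambda),\ 1/(1-\lambda)\big)$-approximation can be found in expected time $n^{O(f+1)}$ times a polynomial in the input length.*

*Proof.* Proceed as in Theorem 1 with $\delta=\lambda/(4f+4)$, accepting $F$ when its capacity is at most twice the bound of Lemma 2. Find the adversary's best tree by enumeration, and stop if its size is at most $k/(1-\lambda)$.

Otherwise, let $R$ consist of edges of $F$ that realize the tree, and let $W$ be the union of its compartments. Connect $R$ to $s$ by one shortest path of length at most $\delta$ for each tree edge, obtaining $\tau$. With $u=s$ and $i=j=0$, each term of (2) is at least $1-f\delta-\delta\ge1-\lambda$. So the constraint is violated. ■

## 3 Lower Bounds

In this section, an edge of capacity 0 is called *free*. To *load* a node with $\omega$ means to attach $\omega$ new leaves to it, by edges whose capacity exceeds any budget under consideration.

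### 3.1 The Trade-off Between Budget and Size

Let each node have a level, and let free edges join consecutive levels. If all free edges are cut, an adversary who wants to reach the top level has to keep moving up. The undirected graph then behaves like a DAG, in which every additional barrier costs the adversary one level. We make the top levels valuable, so that these losses matter at every scale.

We use the following result of Svensson [13]. Assume the UGC, and fix an integer $K\ge2$ and $\eta>0$. Given a DAG $\Gamma=(U,A)$, it is NP-hard to distinguish between two cases:

- **Yes:** there are $K$ disjoint subsets of $U$, each of size at least $(1-\eta)|U|/K$, such that the union of any $K-1$ of them induces no directed path of length $K$.
- **No:** every set of at least $\eta|U|$ nodes induces a directed path of length at least $|U|^{1-\eta}$.

Suppose that $\eta\le1/K$. In the Yes case, there is then a set $X$ with $|X|\le2|U|/K$ such that every directed path of $\Gamma-X$ has at most $K$ nodes.

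**Theorem 2.** *Assume the UGC. For all fixed integers $\alpha\ge1$ and $f\ge8\alpha$, it is NP-hard to compute an*
$$\Big(\alpha,\ \frac{\ln f}{10\ln(8\alpha)}\Big)\text{-approximation},$$
*even if the guarantee is required only on instances with $\mathrm{OPT}\le5f\ln f$.*

*Proof.* Let $K=8\alpha$ and $\eta=2^{-f-1}\le1/K$. We may assume that $|U|^{1-\eta}\ge f$. For $1\le i\le f$, let
$$\omega_i=\Big\lceil\frac f{f+1-i}\Big\rceil,\qquad\text{and let}\qquad \Omega=\sum_i\omega_i\ge f\ln f .$$

The source has level 0. For every $u\in U$ and $1\le i\le f$, create nodes $a(u,i)$ and $b(u,i)$ of level $i$. Join them by an edge of capacity $\omega_i$, called a *door*, and load $a(u,i)$ with $\omega_i$. Then add the following internally disjoint paths of free edges, along which the level rises by one per edge:

- a path from $s$ to each $a(u,i)$;
- a path from $b(u,i)$ to $a(v,i')$, for each arc $(u,v)\in A$ and each pair $i<i'$.

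The budget is $B=2|U|\Omega/K$.

*The Yes case.* Let $F^*$ consist of the free edges and all doors of the nodes in $X$. Then $c(F^*)\le B$, and each compartment lies within one level. Consider a subtree of $Q_{F^*}$ that contains the root and has at most $f$ edges. Let its highest level be $f-q$.

Follow the tree from the root to a compartment of that level. Call the first compartment of each level $1,\dots,f-q$ on this path a *record*. Apart from the root and the records, the tree has at most $q$ compartments. Each contains at most $\lceil f/(q+1)\rceil$ leaves, so together they contain at most $2f$ leaves.

These at most $q$ compartments split the records into at most $q+1$ runs that are consecutive on the path. Along a run, the level rises at every step. Suppose that $a(u,i)$ and $a(v,i')$ are successive loaded nodes of a run. The only way up from the compartment of $a(u,i)$ is through $b(u,i)$. So $u\notin X$ and $(u,v)\in A$. Hence all but the last of the loaded nodes of a run correspond to a directed path in $\Gamma-X$, and the run has at most $K+1$ loaded nodes.

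At most $(q+1)(K+1)$ records are therefore loaded, and they have distinct levels of at most $f-q$. Allowing $f$ for the rounding in $\omega_i$, the number of their leaves is at most
$$f+\sum_{j=q+1}^{(q+1)(K+2)-1}\frac fj\ \le\ f\,\big(2+\ln(K+2)\big).$$
The tree contains at most $2f+1\le3f$ nodes other than the attached leaves. Since $K\ge8$, we obtain
$$\mathrm{OPT}\le f\,\big(7+\ln(K+2)\big)\le5f\ln K .$$

*The No case.* Let $F$ be any set with $c(F)\le\alpha B=|U|\Omega/4$. For $u\in U$, let $I(u)$ be the set of levels at which the door of $u$ is in $F$. At least half of the nodes $u$ satisfy $\sum_{i\in I(u)}\omega_i\le\Omega/2$. There are only $2^f$ sets of levels, so at least $\eta|U|$ of these nodes share the same set $I$. They induce a directed path $u_1,\dots,u_f$.

Let $i_1<\dots<i_p$ be the levels in $\{1,\dots,f\}\setminus I$. Consider the path
$$s,\ a(u_1,i_1),\ b(u_1,i_1),\ a(u_2,i_2),\ b(u_2,i_2),\ \dots,\ a(u_p,i_p).$$
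None of its doors is cut, and it uses $i_p\le f$ free edges. Restoring those that are in $F$ exposes at least $\Omega/2$ leaves, as well as $s$. So $\sigma_f(F)>\frac12f\ln f$.

In the Yes case, an approximation as in the statement has capacity at most $\alpha B$ and $\sigma_f\le\frac12f\ln f$. In the No case, no such set exists. Since $f$ is fixed, $\sigma_f$ can be evaluated in polynomial time, so the approximation distinguishes the two cases. ■

**Corollary 1.** *Assume the UGC, and that NP has no randomized polynomial-time algorithms. There is a constant $C$ such that the following holds for all fixed integers $f\ge8$ and $\alpha$ with $C\ln^2f\le\alpha\le f/8$. On instances with $\mathrm{OPT}\le f^2$, the best size factor achievable in expected polynomial time with budget factor $\alpha$ is $\Theta(\log f/\log\alpha)$.*

*Proof.* On these instances, $H_{2\,\mathrm{OPT}}\le3\ln f$. For large $C$, Theorem 1 with $\Delta=\lfloor\sqrt\alpha\rfloor$ thus has budget factor at most $\alpha$, and gives the upper bound. The lower bound is Theorem 2, since $5f\ln f\le f^2$ in this range. ■

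### 3.2 The Size Factor Cannot Approach One

Theorem 2 says nothing once the budget factor exceeds $f$. In that range there is a different obstacle: it is hard to tell which parts of the graph need protection.

**Theorem 3.** *There is a constant $\gamma>0$ such that, for every $\epsilon>0$, no polynomial-time algorithm computes an $(n^{1-\epsilon},1+\gamma/8)$-approximation when $f$ is part of the input, unless NP = RP.*

*Proof.* We use the hardness of approximating vertex cover in graphs of bounded degree [15, 16]. For some constant $0<\gamma<1$, a formula $\varphi_i$ can be mapped in polynomial time to a graph with $m_i\ge1$ edges and an integer $t_i\le m_i$, with the following property. If $\varphi_i$ is satisfiable, the graph has a vertex cover of size at most $t_i$. Otherwise, all vertex covers are larger than $t_i+\gamma m_i$.

Suppose that we are given formulas $\varphi_1,\dots,\varphi_N$, exactly one of which is satisfiable. Let $m=\max_im_i$, $f=5m$, $M=\lceil72m/\gamma\rceil$ and $B=1$. For each $i$, build a gadget as follows.

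- Create a hub, a *vertex node* for each vertex of the $i$-th graph, and an *edge node* for each of its edges.
- By free edges, join the hub to all vertex nodes, and each edge node to the vertex nodes of its two endpoints.
- Load each edge node with $\lceil M/m_i\rceil$.
- Join $s$ to the hub by a path of $f-t_i-m_i$ free edges, followed by a *gate* of $2m_i$ edges of capacity $1/(2m_i)$ each.

Consider cutting all free edges and the gate of the satisfiable formula. The adversary can then reach no edge node of that gadget. Reaching any gate takes at least $3m$ failures, so at most one gate is reached, and at most $8m$ nodes other than attached leaves are exposed.

Suppose that the adversary reaches $m'$ edge nodes in the gadget of an unsatisfiable $\varphi_i$. It then reaches at most $t_i+m_i-m'$ vertex nodes. Adding one endpoint of each remaining edge gives a vertex cover of size at most $t_i+2(m_i-m')$. Hence $m'<(1-\gamma/2)m_i$, and
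$$\mathrm{OPT}\le(1-\gamma/2)M+9m\le(1-3\gamma/8)M .$$

Now suppose that $F$ contains $q<\gamma m_i/4$ gate edges of the satisfiable formula $\varphi_i$. By passing through a vertex cover, the adversary reaches $m_i-q$ edge nodes. Then
$$\sigma_f(F)>(1-\gamma/4)M>(1+\gamma/8)\,\mathrm{OPT}.$$
An approximation as in the statement must therefore spend at least $\gamma/8$ on this gate. It can do so for at most $8n^{1-\epsilon}/\gamma$ gates. Since $n$ is at most $N$ times a polynomial in the formula length, this number is at most $N/2$ once $N$ is a sufficiently large polynomial. So we can discard half of the formulas while keeping the satisfiable one.

Given a formula with a unique satisfying assignment, maintain a list of at most $N/2$ partial assignments to its first variables, one of which extends to the solution. Extend each by both values of the next variable, and shrink the list as above whenever it is longer than $N/2$. This finds the satisfying assignment in polynomial time, which implies NP = RP [17]. ■

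## 4 Applications

### 4.1 Sinks, Weights and Planar Networks

Suppose that certain *sinks* must remain unreachable after any $f$ failures, and that this is possible within the budget. We add the constraint $r_{z,f}=0$ for each sink $z$. Algorithm 1 then sets $h(z)=f+1$, so every $s$–$z$ path contains at least $f+1$ edges of $F$. Theorem 1 thus holds with the sinks fully protected.

For non-negative integer node weights, multiply the term of $v$ in (2) by its weight, and let $k$ range over zero and the powers of two. Omit test (3), and use $H_n$ in place of $H_{2k}$ in Lemma 2. The remaining arguments change only in their constants. This gives an $\big(O(\Delta\log n),\,O(1+\log_\Delta(f+1))\big)$-approximation for the weighted problem.

Networks for fire or flood containment are often planar. Any graph excluding a fixed minor has an efficiently computable random partition into parts of $d$-diameter at most $\delta$ that separates each edge with probability $O(x_e/\delta)$ [18]. Using it in step 2 of Algorithm 1 reduces the budget factor to $O(\Delta)$ on these graphs.

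### 4.2 Unknown Numbers of Failures

A designer may prefer to prescribe a target $k_t$ for every number $t\le f$ of failures, where $k_0\le\dots\le k_f$. Suppose that some set of capacity at most $B$ meets all the targets. We replace the right-hand side of (2) by $k_{i+|R|+j}$, and use $k_f$ in (3). Lemma 1 remains valid.

Algorithm 1 does not depend on the targets, and Lemma 3 applies with any $t\le f$ in place of $f$. We therefore obtain a single set $F$ with
$$c(F)\le68\Delta H_{2k_f}B\qquad\text{and}\qquad\sigma_t(F)\le16\big(1+\log_\Delta(t+1)\big)k_t\quad\text{for all }t\le f .$$

### 4.3 Repeated Barriers

Suppose that an edge $e$ may carry several barriers, each costing $c_e$ and each requiring its own failure. The dependence on $f$ then disappears.

**Proposition 2.** *With repeated barriers, an $(O(\log n),O(1))$-approximation can be found in expected polynomial time for all $f$.*

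*Proof.* Replace each edge $e$ by a path of $2f+2$ edges of capacity $c_e$, whose inner nodes have weight zero. An optimal solution needs at most $f+1$ barriers per edge. Doubling them gives a cut in the new graph of capacity at most $2B$. Under $2f$ failures, this cut exposes weight at most OPT.

Now apply the weighted version of Theorem 1 with budget $2B$, with $2f$ failures and $\Delta=2$, and use its guarantee for $t=f$. ■

## 5 Conclusion

We have studied MinSBCC when an adversary may restore $f$ edges of the cut. In undirected graphs, logarithmic factors in budget and size suffice for any number of failures. Under the assumptions and in the range of Corollary 1, a budget factor $\alpha$ buys a size factor $\Theta(\log f/\log\alpha)$ and no better.

Several questions remain. Theorem 2 is proved for fixed $f$, and it would be interesting to have a matching lower bound when $f$ is polynomial in $n$. We also do not know whether the factor $\log f$ is needed in planar graphs.

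Finally, our algorithm does not cover directed graphs or node cuts. The latter model vaccines that may fail. There, a single failure opens all compartments adjacent to a node, so the adversary faces a covering problem, and the orienteering step would have to be replaced.
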